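# On the Limits of Hotelling-Type Tensor Deflation: Local Optima Can Turn Any Signal into Any Other

Claude

*Autonomous unpublished manuscript*

## Abstract

This work asks how much can be guaranteed about Hotelling-type deflation of a large asymmetric spiked tensor when each step subtracts a *locally* best rank-one approximation. Existing analyses require the singular values to lie outside the bulk spectrum of an associated random matrix. We show that this condition gives no guarantee of accuracy. For any two low-rank signals, there is such a deflation, of length independent of the dimensions, that replaces the first signal by the second. It can erase an arbitrarily strong spike while every output is almost orthogonal to it, or create a prescribed spike from pure noise. The construction works at every level between the bulk edge and the spectral norm of the noise. The latter is the exact threshold: above it, every critical point of the observed tensor obeys the predicted equations.

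## 1. INTRODUCTION

Hotelling deflation [1] repeatedly computes a rank-one approximation and subtracts it. For tensors, this can increase the rank [2], but it is accurate for nearly orthogonally decomposable tensors when each step is solved globally [3].

For the spiked tensor model [4], a random matrix method was developed in [5, 6]. It was extended to correlated spikes in [8], and to deflation by Seddik, Guillaud, Decurninge and Goulart [7]. The analysis in [7] allows local optima. Its Assumption 3.1 asks for critical points whose singular values converge to limits outside the bulk and whose alignments with the signal converge to positive limits. Its Theorem 3.4 then gives equations for these limits.

A separate line of work counts critical points. Expected counts for symmetric spiked models are computed in [9, 10, 11], and typical counts are predicted by the replica method in [12]. Both point to many local optima that are weakly aligned with a spike. For symmetric pure noise, Subag [13] proved by a second moment computation that the expected count is typical near the ground state. These works concern a single landscape, and do not describe what happens when local optima are subtracted one after another.

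**Contribution:** We show that the effects of such steps can add up to an arbitrary change of the signal (Theorem 3.1). The range of singular values, the number of steps and the condition on the tensor format are all optimal, in senses made precise below. We deduce that Assumption 3.1 of [7] does not imply the equations of [7], for any signal (Corollary 3.3). We also identify the sharp condition that restores them at the first step (Theorem 3.2).

Comparing a planted model with the true one is an idea from random constraint satisfaction [14]. We implement it with a second moment bound and Talagrand's transport inequality. Theorem 3.2 uses the Kac–Rice method, as in [9, 10, 11, 15]. We claim no novelty for the limiting spectral norm of the noise, which our proofs recover; see [15, 16, 17].

## 2. NOTATION AND BACKGROUND

Throughout, $d\ge3$ is fixed, $N=\sum_\ell n_\ell\to\infty$ and $n_\ell/N\to c_\ell>0$. "With high probability" (w.h.p.) means with probability tending to one. A random quantity is $o(1)$ if it tends to zero in probability as $N\to\infty$, all other parameters being fixed.

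### 2.1. TENSOR NOTATION AND CONTRACTIONS

**Tuples and norms:** A tuple $u=(u_1,\dots,u_d)$ with $u_\ell\in\mathbb R^{n_\ell}$ is also viewed as a vector of $\mathbb R^N$. It is a *unit tuple* if every $\|u_\ell\|=1$. We write $u^\otimes=u_1\otimes\dots\otimes u_d$ and $\mathcal T(u)=\langle\mathcal T,u^\otimes\rangle$. The spectral norm $\|\mathcal T\|$ is the maximum of $\mathcal T(u)$ over unit tuples, and $\|\cdot\|_F$ is the Frobenius norm.

**Tangent spaces:** For a unit tuple $u$, let
$$J_uv=\sum_\ell u_1\otimes\dots\otimes v_\ell\otimes\dots\otimes u_d .$$
Let $\mathbb T_u$ be the range of $J_u$, and $P_u$ the orthogonal projection onto it. The gradient $\nabla\mathcal T(u)$ on the product of spheres lies in $u^\perp=\bigoplus_\ell u_\ell^\perp$, and
$$P_u\mathcal T=\mathcal T(u)\,u^\otimes+J_u\nabla\mathcal T(u).$$

**Stability:** Form the symmetric block matrix with zero diagonal blocks whose $(\ell,m)$ block is the contraction of $\mathcal T$ with $u$ in all modes other than $\ell,m$. Let $M(\mathcal T,u)$ be its compression to $u^\perp$. The Hessian at $u$ is $M(\mathcal T,u)-\mathcal T(u)I$. We call $u$ *critical* if the gradient vanishes, and *$\kappa$-stable* if the Hessian is $\preceq-\kappa I$.

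### 2.2. RANDOM MATRIX THEORY BACKGROUND

Let $\mathcal W$ be a standard Gaussian tensor, that is, one with i.i.d. $\mathcal N(0,1)$ entries. For fixed $u$, the matrix $M=M(\mathcal W/\sqrt N,u)$ is independent of $P_u\mathcal W$. Its blocks above the diagonal have independent $\mathcal N(0,1/N)$ entries.

By [6], the spectral measure of $M$ converges to a measure $\mu$ with Stieltjes transform $g=\sum_\ell g_\ell$. Here $g_\ell(\zeta)$ is the limit of $N^{-1}$ times the trace of the $\ell$-th diagonal block of $(M-\zeta I)^{-1}$. With the notation $f(\zeta)=\zeta+g(\zeta)$ and $h_\ell=-c_\ell/g_\ell$ of [7], it satisfies $g_\ell^2-fg_\ell-c_\ell=0$. Define
$$\gamma_\ell(t)=\tfrac12\Big(\sqrt{t^2+4c_\ell}-t\Big),\qquad \Lambda(t)=t+\sum_\ell\gamma_\ell(t).$$
The function $\Lambda$ is strictly convex and $\Lambda'(0)=1-d/2<0$. It attains its minimum $\lambda_e$ at some $t_e>0$.

The bounds of [18] and Lehner's formula [19] give $\|M\|\le\lambda_{\max}(Z^{-1}+\mathbb E[MZM])+o(1)$ for every deterministic $Z\succ0$. Taking $Z$ block diagonal with blocks $(\gamma_\ell(t_e)/c_\ell)I$ yields
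$$\|M\|\le\lambda_e+o(1).\tag{1}$$
To the right of the support of $\mu$ we have $g_\ell<0$, so the quadratic equation gives
$$-g_\ell(\lambda)=\gamma_\ell(f(\lambda)),\qquad \Lambda(f(\lambda))=\lambda .$$
Hence $\lambda_e$ is the right edge of $\mu$. Since $f$ is increasing, $f>t_e$ on $(\lambda_e,\infty)$.

**Definition 2.1.** Let $\lambda_*$ be the zero on $(\lambda_e,\infty)$ of
$$\Psi(\lambda)=-\frac12\Big[\lambda f(\lambda)+\sum_\ell c_\ell\log\frac{g_\ell(\lambda)^2}{c_\ell}\Big].$$

Lemma 3.4 shows that this zero exists and is unique.

## 3. MODEL AND MAIN RESULTS

A *signal* is a tensor $\mathcal S=\sum_{a=1}^r\beta_ax_a^\otimes$, where $r$ and the $\beta_a\ge0$ are fixed and the $x_a$ are deterministic unit tuples with arbitrary correlations. We observe
$$\mathcal T_1=\mathcal S+\mathcal W/\sqrt N .$$

**Tensor deflation:** A *local deflation* of length $k$ is a sequence
$$\mathcal T_{i+1}=\mathcal T_i-\hat\lambda_i\hat u_i^\otimes,\qquad \hat\lambda_i=\mathcal T_i(\hat u_i)>0,\qquad 1\le i\le k,$$
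in which $\hat u_i$ is critical for $\mathcal T_i$ with negative definite Hessian. Each subtracted term is thus a strict local minimizer of the rank-one approximation error.

**Theorem 3.1.** *Let $\mathcal S,\mathcal S'$ be any two signals and let $\lambda\in(\lambda_e,\lambda_*)$. There is a constant $C$ such that, for every sufficiently small $\theta>0$, the following holds for some $k\le C\theta^{-d}$ independent of $N$. W.h.p., $\mathcal T_1=\mathcal S+\mathcal W/\sqrt N$ has a local deflation of length $k$ such that:*

*(i) $|\hat\lambda_i-\lambda|\le C\theta^2$ for all $i$;*

*(ii) $|\langle\hat u_{i,\ell},v\rangle|\le C\theta$ whenever $v$ is a mode-$\ell$ factor of $\mathcal S$ or $\mathcal S'$, or $v=\hat u_{j,\ell}$ with $j\ne i$;*

*(iii) $\|\mathcal T_{k+1}-\mathcal S'\|\le\lambda_*+C\sqrt\theta$.*

*If $\max_\ell c_\ell\le1/2$, there is moreover a standard Gaussian tensor $\mathcal W'$, on an extended probability space, such that w.h.p.*

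*(iv) $\|\mathcal T_{k+1}-(\mathcal S'+\mathcal W'/\sqrt N)\|\le C\sqrt\theta$.*

The situation is different above $\lambda_*$.

**Theorem 3.2.** *Let $\Pi_\ell$ be the projection onto the span of the $x_{a,\ell}$, and let $\varepsilon>0$. With probability $1-e^{-\Omega(N)}$, every critical tuple $u$ of $\mathcal T_1$ with $\lambda=\mathcal T_1(u)\ge\lambda_*+\varepsilon$ satisfies, up to errors of size $\varepsilon$,*
$$f(\lambda)=\mathcal S(u),\qquad h_\ell(\lambda)\,\Pi_\ell u_\ell=\mathcal S(u_1,\dots,u_{\ell-1},\cdot,u_{\ell+1},\dots,u_d).\tag{2}$$

Taking inner products with the $x_{a,\ell}$ turns (2) into the first-step equations of [7, Theorem 3.4], written with signed alignments. No convergence assumption is needed. For $\mathcal S=0$ the first equation has no solution, so
$$\|\mathcal W\|/\sqrt N\le\lambda_*+o(1).\tag{3}$$
Theorem 3.1(i) gives the matching lower bound.

**Corollary 3.3.** *Take any signal with $r\ge1$ and any nonempty open interval $I\subset(\lambda_e,\lambda_*)$. Along a subsequence of dimensions, there are local deflations of length $r$ whose singular values and absolute alignments converge almost surely to constants, with*
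$$\lambda_i=\lim\hat\lambda_i\in I,\qquad \rho_{ai,\ell}=\lim|\langle x_{a,\ell},\hat u_{i,\ell}\rangle|>0,$$
*and yet*
$$f(\lambda_1)-\sum_a\beta_a\prod_\ell\rho_{a1,\ell}\ge t_e/2 .$$
*Thus Assumption 3.1 of [7] holds, while the first equation of [7, Theorem 3.4], which sets this difference to zero, fails.*

### 3.1. OUTLINE OF THE APPROACH AND PRELIMINARY LEMMAS

We plant $k$ approximate local maxima in the noise, each with a gradient of order $\theta$ in a chosen direction $y$. The planted tensor can be coupled with an unplanted one at distance $o(1)$, so the true noise contains the same structure. Subtracting one of these maxima changes the signal by a multiple of $\theta^dy^\otimes$. Over roughly $\theta^{-d}$ steps these changes add up, while all other effects stay small.

For $s\in(0,\infty)^d$, put $D(s)=-\sum_\ell c_\ell\log s_\ell$. For $s\in(0,1)^d$, also put
$$A(s)=\sum_\ell\frac{s_\ell}{1-s_\ell},\qquad H_\lambda(s)=\frac{\lambda^2}{1+A(s)}-D(s).$$

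**Lemma 3.4.** *The function $\Psi$ is strictly decreasing and has a unique zero $\lambda_*>\lambda_e$. Moreover:*

*(a) If $\lambda>\lambda_*$, then $H_\lambda\le-2\Psi(\lambda)$, with equality only at $s_\ell=g_\ell(\lambda)^2/c_\ell$. At that point $1+A=\lambda/f(\lambda)$.*

*(b) If $\lambda_e<\lambda<\lambda_*$, then $H_\lambda\le-\omega D$ for some $\omega>0$.*

*Proof.* In the variables $\tau_\ell=s_\ell/(1-s_\ell)$, the function $D=\sum_\ell c_\ell\log(1+1/\tau_\ell)$ is strictly convex. At fixed $A=\sum_\ell\tau_\ell$, its unique minimizer satisfies $c_\ell/(\tau_\ell(1+\tau_\ell))=t^2$ for some $t>0$. This gives
$$\tau_\ell=\gamma_\ell(t)/t,\qquad s_\ell(t)=\gamma_\ell(t)^2/c_\ell,\qquad 1+A=\Lambda(t)/t .$$
Along this curve, $A$ decreases from $\infty$ to $0$, and
$$\frac{d}{dt}H_\lambda(s(t))=t^2\Big(1-\frac{\lambda^2}{\Lambda(t)^2}\Big)\frac{dA}{dt}$$
has the sign of $\lambda-\Lambda(t)$. Also, $H_\lambda(s(t))\to0$ as $t\to0$.

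For $\lambda>\lambda_e$, convexity of $\Lambda$ shows that $H_\lambda(s(t))$ first decreases, on a possibly empty interval. It then increases until $t=f(\lambda)$, and decreases afterwards. Its value at $t=f(\lambda)$ is $-2\Psi(\lambda)$. Differentiating this value in $\lambda$ gives $\Psi'=-f<-t_e$. For $\lambda=\lambda_e$ the function is strictly decreasing, so $\Psi(\lambda_e+)>0$. This proves the first claim and (a).

In case (b), $H_\lambda(s(t))<0$ for all $t>0$. The initial interval of decrease is then nonempty, which forces $\lambda<\Lambda(0)$. Consider the continuous function
$$\frac{\lambda^2t}{\Lambda(t)\,D(s(t))}<1 .$$
It tends to $0$ as $t\to\infty$. As $t\to0$ we have $D(s(t))\sim t\sum_\ell\sqrt{c_\ell}=t\Lambda(0)$, so it tends to $\lambda^2/\Lambda(0)^2<1$. Its supremum is therefore some $1-\omega<1$. Leaving the curve at fixed $A$ only increases $D$, which proves (b). ∎

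For $q\in(0,1)^d$ and $b>1$, define
$$\pi_\ell=\prod_{m\ne\ell}q_m,\qquad s_\ell=\frac{1-q_\ell}{1-\pi_\ell/b^2},$$
$$Q(s)=\sup_{a\in\mathbb R^d}\Big[2\sum_\ell a_\ell-\Big(\sum_\ell a_\ell\Big)^2-\sum_\ell(s_\ell^{-1}-1)a_\ell^2\Big].$$
Call $\lambda$ *admissible* if $\lambda\in(\lambda_e,\lambda_*)$, or if $\lambda=0$ and $\max_\ell c_\ell\le1/2$.

**Lemma 3.5.** *For admissible $\lambda$, there is $\omega'>0$, independent of $q$ and $b$, such that*
$$\lambda^2(1-Q(s))-D(s)\le-\omega'\max_\ell q_\ell .$$

*Proof.* Relabel the modes so that $q_1\ge\dots\ge q_d$. As $d\ge3$, we have $\pi_\ell\le q_1q_d$ for $\ell<d$, and $\pi_d\le q_1q_{d-1}$. Hence $s_\ell<1$ for $\ell<d$, and $s_1\le1/(1+q_1)$.

Let $\lambda\in(\lambda_e,\lambda_*)$. If $s_d<1$, then $Q=A/(1+A)$, and Lemma 3.4(b) bounds the left side by $-\omega c_1\log(1+q_1)$. If $s_d\ge1$, the choice $a=(0,\dots,0,s_d)$ gives $Q\ge s_d$. Since $\lambda\ge t_e+\gamma_d(t_e)\ge\sqrt{c_d}$, we get $\lambda^2(1-Q)+c_d\log s_d\le0$. The left side is then at most $-c_1\log(1+q_1)$.

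Now let $\lambda=0$, and write $\phi(x)=-\log(1-x)$. Using $c_d\le1/2$ in the second inequality,
$$\begin{aligned}\sum_\ell c_\ell\phi(\pi_\ell)&\le(1-c_d)\phi(q_1q_d)+c_d\phi(q_1q_{d-1})\\&\le c_d\phi(q_1q_d)+(1-c_d)\phi(q_1q_{d-1})\le\sum_\ell c_\ell\phi(q_1q_\ell).\end{aligned}$$
Thus $D\ge\sum_\ell c_\ell[\phi(q_\ell)-\phi(q_1q_\ell)]\ge c_1\log(1+q_1)$. In all cases, we conclude with $\log(1+q_1)\ge q_1/2$. ∎

**Lemma 3.6.** *Given $B,\kappa>0$, there is $C=C(B,\kappa,d)$ with the following property. Suppose that $\|\mathcal T\|\le B$, that $u$ is $\kappa$-stable, and that $e=\|\nabla\mathcal T(u)\|\le1/C$. Then $\mathcal T$ has a $\kappa/2$-stable critical tuple $\hat u$ with*
$$\big\|\hat u-u-(\mathcal T(u)I-M(\mathcal T,u))^{-1}\nabla\mathcal T(u)\big\|+|\mathcal T(\hat u)-\mathcal T(u)|\le Ce^2 .$$

*Proof.* For $v\in u^\perp$, let $F(v)=\mathcal T(u+v)\prod_\ell(1+\|v_\ell\|^2)^{-1/2}$. Its gradient and Hessian at $0$ are those of $\mathcal T$ at $u$. Its third derivative is $O_d(B)$ on the unit ball. So $F$ is $\kappa/2$-strongly concave on a ball whose radius depends only on $B,\kappa,d$. The maximizer on that ball has norm at most $4e/\kappa$, and is therefore interior. Taylor expansion gives the estimates. Stability persists because the top Hessian eigenvalue is $O_d(B)$-Lipschitz in $u$. ∎

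Values, gradients and Hessians are also $O_d(1)$-Lipschitz in $\mathcal T$ for the spectral norm. Applying Lemma 3.6 successively $k$ times therefore gives the following.

**Persistence:** Suppose that each $\mathcal A_i=\mathcal T-\sum_{j<i}\lambda_ju_j^\otimes$, $i\le k$, has norm at most $B$. Suppose also that $\lambda_i\ge\kappa$, that $u_i$ is $\kappa$-stable for $\mathcal A_i$, and that $\|P_{u_i}\mathcal A_i-\lambda_iu_i^\otimes\|_F\le\varepsilon$. If $\varepsilon$ is small, then every $\mathcal T'$ with $\|\mathcal T'-\mathcal T\|\le\varepsilon$ has a $\kappa/4$-stable local deflation within $O(\varepsilon)$ of $(\lambda_i,u_i)_{i\le k}$. The constants depend only on $B,\kappa,d,k$.

### 3.2. SINGULAR VALUES ABOVE THE THRESHOLD

*Proof of Theorem 3.2.* We may enlarge the range of each $\Pi_\ell$ to have dimension $r+1$. By a net argument, $\|\mathcal T_1\|$ is bounded with probability $1-e^{-\Omega(N)}$. We may thus restrict $\lambda$ to a compact interval $[\lambda_*+\varepsilon,B]$.

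Put $m_\ell=\Pi_\ell u_\ell$, $s_\ell=1-\|m_\ell\|^2$ and $\sigma=\mathcal S(u)$. Let $v_\ell$ be the partial contraction of $\mathcal S$ in (2). Both $\sigma$ and $v_\ell$ depend on $u$ only through $m$, and $\langle v_\ell,m_\ell\rangle=\sigma$.

The gradient of $\mathcal T_1$ is a smooth nondegenerate Gaussian field. By the Kac–Rice formula [20, Ch. 6], the expected number of critical tuples with $(\lambda,m)$ in a given set is the integral, over the corresponding $(\lambda,u)$, of
$$\Big(\frac N{2\pi}\Big)^{\frac{N-d+1}2}e^{-NR/2}\;\mathbb E\big|\det(M+M(\mathcal S,u)-\lambda I)\big|,$$
where $R=(\lambda-\sigma)^2+\sum_\ell(\|v_\ell\|^2-\sigma^2)$.

To bound the determinant, replace $\log|x|$ by the larger, Lipschitz function $\varphi(x)=\log\max(|x|,\lambda_*-\lambda_e)$. By the Hoffman–Wielandt inequality, removing $M(\mathcal S,u)$ changes the trace of $\varphi$ by $O(\sqrt N)$. The same inequality shows that $\operatorname{Tr}\varphi(M-\lambda I)$ is an $O(1)$-Lipschitz function of standard Gaussian variables. Gaussian concentration then bounds the expectation by
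$$\exp\Big(N\int\log(\lambda-x)\,d\mu(x)+o(N)\Big),$$
uniformly in $\lambda$ and $u$.

The prefactor times the volume of the product of spheres is $\exp(\frac N2(1-\sum_\ell c_\ell\log c_\ell)+o(N))$. Furthermore,
$$\frac12\Big(1-\sum_\ell c_\ell\log c_\ell\Big)+\int\log(\lambda-x)\,d\mu(x)=\Psi(\lambda)+\frac{\lambda^2}2,$$
because both sides have derivative $-g$ and their difference vanishes at infinity. For uniform $u$, the density of $m_\ell$ is at most $N^{O(1)}s_\ell^{(n_\ell-r-3)/2}$. The resulting exponential rate is
$$\Theta=\Psi(\lambda)+\tfrac12\big(\lambda^2-D(s)-R\big).$$

If some $m_\ell=0$, then $\sigma=0$ and $\Theta\le\Psi(\lambda)<0$. If some $s_\ell=0$, then $\Theta=-\infty$. Otherwise, split $v_\ell$ along $m_\ell$ and complete the square:
$$2\Theta=2\Psi(\lambda)+H_\lambda(s)-(1+A)\Big(\sigma-\frac\lambda{1+A}\Big)^2-\sum_\ell\Big\|v_\ell-\frac{\sigma m_\ell}{1-s_\ell}\Big\|^2 .$$
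By Lemma 3.4(a), $\Theta\le0$. Equality forces $s_\ell=g_\ell^2/c_\ell$, $\sigma=f(\lambda)$ and $v_\ell=f(\lambda)m_\ell/(1-s_\ell)=h_\ell(\lambda)m_\ell$, which is (2).

Finally, $\Theta$ is upper semicontinuous in $\lambda$, $m$ and the $(r+1)^d$ coordinates of $\mathcal S$, which range over a fixed compact set. Its maximum over the closed subset where (2) fails by at least $\varepsilon$ is thus negative. Markov's inequality concludes the proof. ∎

### 3.3. PLANTING LOCAL OPTIMA IN THE NOISE

Let $V_\ell\subset\mathbb R^{n_\ell}$ be deterministic subspaces of bounded dimension. Let $y_1,\dots,y_k$ be deterministic unit tuples with $y_{i,\ell}\in V_\ell$. Independently in each mode, draw a uniform orthonormal family $z_{1,\ell},\dots,z_{k,\ell}$ in $V_\ell^\perp$. Since $d\ge3$, the spaces $\mathbb T_{z_i}$ are mutually orthogonal.

Let $\mathcal G$ be an independent standard Gaussian tensor and let $\mathcal X=\mathcal G/\sqrt N$. Set
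$$\mathcal B_i=\lambda z_i^\otimes+\theta_iJ_{z_i}y_i,\qquad \mathcal Y_i=\mathcal X+\sum_{j\le i}(\mathcal B_j-P_{z_j}\mathcal X).$$

**Proposition 3.7.** *For admissible $\lambda$, there is $\theta_0>0$ with the following property. For every fixed $k$ and $\theta_1,\dots,\theta_k\in[0,\theta_0]$, one can couple $\mathcal Y_k$ with a standard Gaussian tensor $\mathcal W$ so that $\|\mathcal Y_k-\mathcal W/\sqrt N\|_F=o(1)$.*

*Proof.* Let $\mathsf W_2$ be the quadratic Wasserstein distance for $\|\cdot\|_F$. We first take $k=1$ and drop the index $i$.

**Smoothing.** Let $E=\bigotimes_\ell V_\ell^\perp$ and let $P'_z$ project onto $\mathbb T_z\cap E$. The projection $P_z-P_z'$ has bounded rank. Fix $\delta>0$ and put $b=1+\delta^2$. With $\mathcal G'$ an independent copy of $\mathcal G$, define
$$O_z=P_z'(\mathcal G+\delta\mathcal G'),\qquad m_z=\sqrt{bN}\,\lambda z^\otimes .$$
Condition $\mathcal G$ on $O_z=m_z$, then translate it by $\sqrt N\theta J_zy$. The result has the law of
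$$\mathcal G-P_z'\mathcal G+\frac{\delta}{\sqrt b}P_z'\mathcal G+\sqrt N\Big(\frac\lambda{\sqrt b}z^\otimes+\theta J_zy\Big).$$
After division by $\sqrt N$, this is within $O(\delta)+o(1)$ of $\mathcal Y_1$ in $L^2$. Let $L_z$ be its density with respect to the standard Gaussian law, and let $L=\mathbb E_zL_z$.

**Second moment.** Let $w$ be an independent copy of $z$, put $q_\ell=\langle z_\ell,w_\ell\rangle^2$, and define $\pi_\ell,s_\ell$ as in Lemma 3.5. Form $O_w$ from the same $\mathcal G$ and a new copy of $\mathcal G'$. Since $J_zy$ and $J_wy$ are orthogonal to $E$, Bayes' formula gives
$$\mathbb E_{\mathcal G}[L_zL_w]=e^{N\theta^2\langle J_zy,J_wy\rangle}\,\frac{p_{O_z,O_w}(m_z,m_w)}{p_{O_z}(m_z)\,p_{O_w}(m_w)},\tag{4}$$
where $p$ denotes a density. We have $\langle J_zy,J_wy\rangle\le\sum_\ell\sqrt{\pi_\ell}\le d\max_\ell q_\ell$.

Both $O_z$ and $O_w$ have covariance $bI$, and their cross-covariance is $P'_zP'_w$. Directions orthogonal to $z_\ell$ and $w_\ell$ in mode $\ell$ give the singular value $\sqrt{\pi_\ell}$, with multiplicity $\dim V_\ell^\perp-2$. The other $d+1$ singular values are at most one. The determinants in (4) therefore contribute at most $C_\delta\prod_\ell(1-\pi_\ell/b^2)^{-n_\ell/2}$.

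The joint density has exponent $-\Gamma/2$, where
$$\Gamma=\sup\Big\{2\langle\mathcal U,m_z\rangle+2\langle\mathcal V,m_w\rangle-b\|\mathcal U\|_F^2-b\|\mathcal V\|_F^2-2\langle\mathcal U,\mathcal V\rangle\Big\}$$
over $\mathcal U\in\mathbb T_z\cap E$ and $\mathcal V\in\mathbb T_w\cap E$. Optimizing over $\mathcal U$ leaves
$$b^{-1}\|m_z-P_z'\mathcal V\|_F^2+2\langle\mathcal V,m_w\rangle-b\|\mathcal V\|_F^2 .$$
For $a\in\mathbb R^d$, choose
$$\mathcal V=\lambda\sqrt{N/b}\;J_wv,\qquad v_\ell=a_\ell\,\frac{w_\ell-\langle w_\ell,z_\ell\rangle z_\ell}{1-q_\ell}.$$
Then $v_\ell\perp z_\ell$, $\langle v_\ell,w_\ell\rangle=a_\ell$ and $\|v_\ell\|^2=a_\ell^2/(1-q_\ell)$. The three terms, divided by $N\lambda^2$, are
$$1+\sum_\ell\frac{\pi_\ell a_\ell^2}{b^2(1-q_\ell)},\qquad 2\sum_\ell a_\ell,\qquad-\Big(\sum_\ell a_\ell\Big)^2-\sum_\ell\frac{q_\ell a_\ell^2}{1-q_\ell}.$$
Hence $\Gamma\ge N\lambda^2(1+Q(s))$. Each marginal density in (4) has exponent $-N\lambda^2/2$.

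The overlaps $\langle z_\ell,w_\ell\rangle$ are independent, with densities at most $C\sqrt N(1-q_\ell)^{(\dim V_\ell^\perp-3)/2}$. Collecting the factors and applying Lemma 3.5,
$$\mathbb EL^2\le e^{o(N)}\sup_q\exp\Big(N\Big[d\theta^2-(1-o(1))\frac{\omega'}2\Big]\max_\ell q_\ell\Big).$$
This is $e^{o(N)}$ if $d\theta_0^2\le\omega'/4$, a condition independent of $\delta$.

**Transport.** Talagrand's inequality [21] states that $\mathsf W_2^2(\nu,\nu_0)\le2\,\mathrm{KL}(\nu\|\nu_0)$ when $\nu_0$ is standard Gaussian. By Jensen's inequality, the divergence here is at most $\log\mathbb EL^2=o(N)$. Rescaling by $\sqrt N$, and letting first $N\to\infty$ and then $\delta\to0$, gives $\mathsf W_2(\mathcal Y_1,\mathcal X)\to0$.

**Several optima.** Take independent tuples $\tilde z_i$ distributed as $z_1$, and obtain the $z_i$ from them by Gram–Schmidt. The independent random maps
$$K_i:\mathcal A\mapsto\mathcal A-P_{\tilde z_i}\mathcal A+\lambda\tilde z_i^\otimes+\theta_iJ_{\tilde z_i}y_i$$
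are 1-Lipschitz. Therefore
$$\mathsf W_2(K_k\cdots K_1\mathcal X,\mathcal X)\le\sum_i\mathsf W_2(K_i\mathcal X,\mathcal X)\to0 .$$
Now $\|\tilde z_i-z_i\|=o(1)$, so $P_{\tilde z_i}-P_{z_i}$ has operator norm $o(1)$. Its rank is at most $2N$. Given the tuples, $\mathcal Y_{i-1}$ is Gaussian with bounded mean and covariance $\preceq I/N$. It follows that $\|K_i\mathcal Y_{i-1}-\mathcal Y_i\|_F=o(1)$. Telescoping gives $\|K_k\cdots K_1\mathcal X-\mathcal Y_k\|_F=o(1)$. ∎

### 3.4. CONSTRUCTION OF THE DEFLATION

Fix $\lambda\in(\lambda_e,\lambda_*)$, and suppose that $V_\ell$ contains the mode-$\ell$ factors of $\mathcal S$. Couple $\mathcal W$ with $\mathcal Y_k$ as in Proposition 3.7. Put
$$\chi_\ell=1/h_\ell(\lambda)>0,\qquad\chi=\prod_\ell\chi_\ell,\qquad\mathcal X_i^\circ=\mathcal X-\sum_{j\le i}P_{z_j}\mathcal X .$$
Given the $z_j$, the tensor $\mathcal X$ is the sum of $\mathcal X_i^\circ$ and an independent Gaussian tensor. Anderson's inequality and (3) thus give
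$$\|\mathcal X_i^\circ\|\le\lambda_*+o(1).\tag{5}$$

**Proposition 3.8.** *For every $K>0$ there is $C$ such that the following holds for all small $\theta>0$. If $k\theta^d\le K$ and $\theta_1,\dots,\theta_k\in[0,\theta]$, then w.h.p. $\mathcal T_1$ has a $1/C$-stable local deflation of length $k$ with*
$$|\hat\lambda_i-\lambda|\le C\theta^2,\qquad\|\hat u_i-z_i\|\le C\theta,\qquad\|\mathrm{proj}_{V_\ell}\hat u_{i,\ell}-\theta_i\chi_\ell y_{i,\ell}\|\le C\theta^2,$$
$$\Big\|\mathcal T_{k+1}-\mathcal X_k^\circ-\Big(\mathcal S-\lambda\chi\sum_i\theta_i^dy_i^\otimes\Big)\Big\|\le C\sqrt\theta .\tag{6}$$

*Proof.* Let $\kappa=(\lambda-\lambda_e)/3$. Constants in $O(\cdot)$ do not depend on $\theta$, $k$ or $N$, and the estimates hold w.h.p.

**Step 1: linear response.** Let $\bar M_i=M(\mathcal X,z_i)$. By (1), $\|\bar M_i\|\le\lambda-2\kappa$. Let $U_\ell$ be the orthogonal complement of $z_{1,\ell},\dots,z_{k,\ell}$, and let $M_i$ be the compression of $\bar M_i$ to $\bigoplus_\ell U_\ell$. Define
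$$p_i=(\lambda I-M_i)^{-1}y_i$$
if $\|M_i\|\le\lambda-\kappa$, and $p_i=0$ otherwise. Then $\|p_i\|\le\sqrt d/\kappa$.

Condition on the $z_j$ and use bases adapted to them. The matrix $M_i$ consists of entries of $\mathcal X$ with two indices in the spaces $U_\ell$ and all others along $z_i$. Hence the $M_i$ are independent. The entries of $\bar M_i$ that map $p_i$ to the directions $z_{j,\ell}$ have exactly one index in the spaces $U_\ell$, so they are independent of $p_i$. Consequently,
$$(\lambda I-\bar M_i)p_i=y_i+o(1).\tag{7}$$

The law of $M_i$ is invariant under separate rotations of the $U_\ell$. To compute $\langle y_{i,\ell},p_{i,\ell}\rangle$, we may therefore treat $y_{i,1},\dots,y_{i,d}$ as independent uniform vectors. This inner product is then the normalized trace of the $\ell$-th diagonal block of $(\lambda I-M_i)^{-1}$, up to $o(1)$. That trace tends to $-g_\ell(\lambda)/c_\ell=\chi_\ell$. So
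$$p_{i,\ell}=\chi_\ell y_{i,\ell}+\xi_{i,\ell}+o(1),\tag{8}$$
where $\xi_{i,\ell}$ is the component of $p_{i,\ell}$ orthogonal to $y_{i,\ell}$. These components are bounded, independent over $i$, and rotationally invariant in $U_\ell\cap y_{i,\ell}^\perp$. Thus
$$\mathrm{proj}_{V_\ell}\xi_{i,\ell}=o(1),\qquad\langle\xi_{i,\ell},\xi_{j,\ell}\rangle=o(1)\quad(i\ne j).\tag{9}$$

**Step 2: accumulation.** Suppose that for all $j\le m$,
$$u_j=z_j+\theta_jp_j+O(\theta^2),\qquad\lambda_j=\lambda+O(\theta^2).\tag{10}$$
We claim that
$$\Big\|\sum_{j\le m}(\lambda_ju_j^\otimes-\mathcal B_j)-\lambda\chi\sum_{j\le m}\theta_j^dy_j^\otimes\Big\|=O(\sqrt\theta).\tag{11}$$

Consider a sum of at most $k$ rank-one tensors with bounded factors and coefficients. By Cauchy–Schwarz, its spectral norm is $O(\sqrt k)$ if the factors in one mode have a Gram matrix of bounded norm. It is $O(1)$ if this holds in two modes. The families $(z_{j,\ell})_j$ have this property, and so do the $(\xi_{j,\ell})_j$, by (9).

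Write $e_j=u_j-z_j=O(\theta)$ and expand $(z_j+e_j)^\otimes$. After summation over $j$:

- The terms $(\lambda_j-\lambda)z_j^\otimes$ contribute $O(\theta^2)$.
- The terms with at least one factor $e_j$ and at least two factors $z_j$ contribute $O(\theta)$. So do the terms $\theta_jJ_{z_j}y_j$.
- The terms with exactly one factor $z_j$ contribute $O(\theta^{d-1}\sqrt k)=O(\theta^{d/2-1})$.
- The terms with no factor $z_j$ sum to $\lambda\sum_j\theta_j^dp_j^\otimes+O(k\theta^{d+1})$.

Insert (8) into the last sum. The terms containing a factor $\xi_j$ contribute $O(\theta^d\sqrt k)$. All these errors are $O(\sqrt\theta)$, which proves (11).

**Step 3: an auxiliary sequence.** We reveal the planted optima one at a time. Define recursively
$$\mathcal A_i=\mathcal S+\mathcal Y_i-\sum_{j<i}\lambda_ju_j^\otimes .$$
Let $u_i$ be the critical tuple of $\mathcal A_i$ that Lemma 3.6 produces from $z_i$, and let $\lambda_i=\mathcal A_i(u_i)$. If the lemma does not apply, set $(\lambda_i,u_i)=(\lambda,z_i)$. We show by induction that it applies w.h.p. and that (10) holds.

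For $j<i$, the tuple $u_j$ is a function of $\mathcal X,z_1,\dots,z_j$. Given these, $z_{i,\ell}$ is uniform on a sphere of dimension tending to infinity. Hence
$$\langle u_{j,\ell},z_{i,\ell}\rangle=o(1)\qquad(j<i).\tag{12}$$
Since $P_{z_i}\mathcal S=0$ and $P_{z_i}\mathcal Y_i=\mathcal B_i$, it follows that
$$\mathcal A_i(z_i)=\lambda+o(1),\qquad\nabla\mathcal A_i(z_i)=\theta_iy_i+o(1).$$

For the Hessian, we have $M(\mathcal S,z_i)=0$ and $M(\mathcal B_j,z_i)=0$ for every $j$. The matrix $M(P_{z_j}\mathcal X,z_i)$ vanishes if $j=i$. Otherwise it involves only finitely many entries of $\mathcal X$, with all indices along $z_i$ or $z_j$, and so is $o(1)$. With (12), this gives $M(\mathcal A_i,z_i)=\bar M_i+o(1)$. Thus $z_i$ is $\kappa$-stable for $\mathcal A_i$.

By (5) and (11) with $m=i-1$,
$$\|\mathcal A_i\|\le B:=\sum_a\beta_a+\lambda_*+\lambda+d+\lambda\chi K+2,$$
provided that the error in (11) is at most one. Lemma 3.6 and (7) now give (10) for $j=i$. The constants are chosen in this order: $B$, the constant in (10), the constant in (11), and the upper bound on $\theta$. None depends on $i$, so the induction closes.

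**Step 4: return to the observed tensor.** Let
$$\mathcal A_i'=\mathcal S+\mathcal Y_k-\sum_{j<i}\lambda_ju_j^\otimes=\mathcal A_i+\sum_{j>i}(\mathcal B_j-P_{z_j}\mathcal X).$$
Each added term lies in $\mathbb T_{z_j}$ and has bounded Frobenius norm. By (12) and $d\ge3$, we have $\|P_{u_i}P_{z_j}\|=o(1)$ for $j>i$. Therefore
$$P_{u_i}\mathcal A_i'=\lambda_iu_i^\otimes+o(1).$$

The Hessian computation in Step 3 also shows that $z_i$ is $\kappa$-stable for $\mathcal A_i'$. Moreover, $\|\mathcal A_i'\|=O(1)$, by (5), (11) and the two-mode bound $\|\sum_{j\ge i}\mathcal B_j\|=O(1)$. As $\|u_i-z_i\|=O(\theta)$, the tuple $u_i$ is $\kappa/2$-stable for $\mathcal A_i'$.

Since $\mathcal T_1=\mathcal S+\mathcal Y_k+o(1)$, persistence gives a local deflation of $\mathcal T_1$ within $o(1)$ of $(\lambda_i,u_i)_{i\le k}$. The stated estimates follow from (8)–(11). ∎

*Proof of Theorem 3.1.* Write $\mathcal S-\mathcal S'=\sum_{a=1}^R\sigma_aw_a^\otimes$ with $\sigma_a\ge0$, by listing the terms of both signals and absorbing each minus sign into one factor. Add a zero term if the list is empty. Let $V_\ell$ be the span of the $w_{a,\ell}$, and put
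$$L=\Big\lceil\frac{1+\max_a\sigma_a}{\lambda\chi\theta^d}\Big\rceil,\qquad k=RL.$$
For each $a$, assign to $L$ of the indices $i$ the values
$$y_i=w_a,\qquad\theta_i=\Big(\frac{\sigma_a}{\lambda\chi L}\Big)^{1/d}\le\theta .$$
Then $k\theta^d$ is bounded independently of $\theta$, and $\lambda\chi\sum_i\theta_i^dy_i^\otimes=\mathcal S-\mathcal S'$. Proposition 3.8 gives (i) and (ii), while (5) and (6) give (iii).

If $\max_\ell c_\ell\le1/2$, apply Proposition 3.7 again, with $\lambda=0$ and all $\theta_i=0$. This couples $\mathcal X_k^\circ$ with some $\mathcal W'/\sqrt N$ at distance $o(1)$. Gluing the two couplings over $(\mathcal X,z_1,\dots,z_k)$ and using (6) proves (iv). ∎

*Proof of Corollary 3.3.* Let $V_\ell$ be the span of the $x_{a,\ell}$. Choose a unit vector $y_\ell\in V_\ell$ with $|\langle y_\ell,x_{a,\ell}\rangle|\ge c(r)>0$ for all $a$. A uniform choice has this property with positive probability.

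Apply Proposition 3.8 with $\lambda\in I$, $k=r$, $y_i=y$ and $\theta_i=\theta$ small. W.h.p., the vector of all singular values and absolute alignments lies in a fixed compact set $\mathcal K$ on which $\lambda_i\in I$ and $c'\theta\le\rho_{ai,\ell}\le C\theta$. Since $f>t_e$, the claimed inequality holds throughout $\mathcal K$ for small $\theta$.

It remains to obtain convergence. For each $j$, cover $\mathcal K$ by finitely many balls of radius $1/j$ centered in $\mathcal K$. For each large $N$, one ball has the following property with probability at least some $p_j>0$ independent of $N$: we have $\|\mathcal T_1\|\le B$, and some $1/C$-stable local deflation has its statistics in that ball.

By Gaussian isoperimetry, $\mathcal W/\sqrt N$ is w.h.p. within Frobenius distance $N^{-1/4}$ of this event. By persistence, there is then a local deflation with statistics within $2/j$ of the center. Choose increasing $N_j$ for which the failure probability is at most $2^{-j}$. Pass to a subsequence along which the centers, and the correlations between the $x_{a,\ell}$, converge. The Borel–Cantelli lemma concludes the proof. The deflations can be selected measurably because all the conditions are semialgebraic. ∎

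### 3.5. OPTIMALITY OF THEOREM 3.1

**Singular values:** The theorem fails for every $\lambda>\lambda_*$. For small $\theta$, property (i) and Theorem 3.2 force $\mathcal S(\hat u_1)\ge t_e/2$. Property (ii) gives $\mathcal S(\hat u_1)=O(\theta^d)$, a contradiction.

**Number of steps:** Take $\mathcal S=\beta x^\otimes$ with $\beta>\lambda_*$, and $\mathcal S'=0$. Properties (i)–(iii) imply
$$\lambda_*+C\sqrt\theta\ge\mathcal T_{k+1}(x)\ge\beta-k(\lambda+C\theta^2)(C\theta)^d-o(1).$$
Hence $k=\Omega(\theta^{-d})$.

**Format:** Property (iv) fails for small $\theta$ whenever some $c_\ell$, say $c_1$, exceeds $1/2$. Let $\Pi$ project orthogonally to the mode-one factors of $\mathcal S'$. Criticality gives $\mathcal T_{k+1}(\cdot,\hat u_{k,2},\dots,\hat u_{k,d})=0$. Thus (iv) implies
$$\min_{\|v_2\|=\dots=\|v_d\|=1}\|\Pi\,\mathcal W'(\cdot,v_2,\dots,v_d)\|\le\varepsilon\sqrt N,\qquad\varepsilon=C\sqrt\theta .$$
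Use (3), an $\varepsilon$-net on each sphere, and the Gaussian small-ball bound. This event has probability at most
$$(3/\varepsilon)^{N-n_1}(C'\varepsilon)^{n_1-O(1)}+o(1),$$
which tends to zero when $\varepsilon$ is small.

### 3.6. PARTICULAR CASE OF A CUBIC ORDER-3 TENSOR

For $d=3$ and $n_1=n_2=n_3$, we have
$$\lambda_e=2\sqrt{2/3}\approx1.633,\qquad t_e=1/\sqrt6,\qquad\lambda_*\approx1.657 .$$
Take $\lambda=1.65$ and $\theta$ small.

**Erasing a signal:** Let $\mathcal S$ be the two-spike signal of [7], for instance with $\beta_1=\beta_2=10$ and correlation $0.7$. Let $\mathcal S'=0$. There is a local deflation of bounded length whose singular values all lie outside the bulk and whose alignments with both spikes are all below $0.01$. Its residual has spectral norm at most $1.66$.

**Creating a signal:** Let $\mathcal S=0$ and $\mathcal S'=\beta x^\otimes$, for any prescribed $\beta$ and $x$. After a bounded number of local steps, $\|\mathcal T_{k+1}-\beta x^\otimes\|\le1.66$. The globally best rank-one approximation $\hat\lambda\hat u^\otimes$ of this residual then satisfies
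$$\hat\lambda\ge\beta-1.66,\qquad\prod_\ell\langle x_\ell,\hat u_\ell\rangle\ge1-3.32/\beta,$$
although the observation was pure noise.

The interval $(\lambda_e,\lambda_*)$ is short for $d=3$, but its length is unbounded in $d$. For equal dimensions, $\lambda_e<2$, whereas $\lambda_*\sim\sqrt{\log d}$ [15].

## 4. CONCLUSION AND DISCUSSION

Strict local optimality and separation from the bulk do not control the accuracy of Hotelling-type tensor deflation. Under these two conditions, a bounded number of steps can turn any signal into any other. An accuracy theorem must therefore either specify how the local optima are selected or require larger singular values. For the first step, the exact requirement is that the singular value exceed the spectral norm of the noise. This is consistent with the role of Stein's lemma in [7]: a selection among many local optima can jump as the noise varies, so Gaussian integration by parts need not apply to it.

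Our construction is an existence result. It uses knowledge of both signals, and we do not claim that power iteration finds these deflations. In particular, it does not contradict the simulations in [7]. Theorem 3.2 concerns the first step only, and makes no claim about the equations of [7] for later steps.
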